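# When Does a Worst-case Pair of Datasets Return under Composition?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the set of composition lengths $k$ for which a subsampled mechanism has a worst-case pair of datasets under the add/remove relation. Lebeda, Regehr, Kamath and Steinke showed that such a pair can exist for $k=1$ and be lost at $k=2$. We ask whether it comes back.

Our main result is a dichotomy. Suppose that adding and removing a record have different maximal privacy losses, as is always the case after subsampling a symmetric mechanism. If the privacy loss is non-lattice, then a worst-case pair exists either for no $k$ or for all large $k$, and Rényi divergences decide which. If the loss is lattice, the pair can vanish and return infinitely often. For the randomized response counterexample of Lebeda et al., it is missing for a set of $k$ of density approximately $0.801$. Finally, we prove a sharp cutoff for the Poisson subsampled Laplace mechanism with scale $s\to\infty$. At every sampling rate up to $1/2$, the pair is missing for almost all $k$ below $(2+o(1))\,s\ln s$ and exists for every larger $k$.

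## 1 Introduction

A numerical privacy accountant takes the output distributions of a mechanism on two neighbouring datasets and composes them $k$ times. Under the add/remove relation there are two cases to consider, and so two privacy curves. For one run of a typical subsampled mechanism, the remove curve is the larger one at every $\varepsilon\ge0$. A single ordered pair of datasets then determines the privacy guarantee.

[LRKS25] showed that composition can destroy this property. For subsampled randomized response and the subsampled Laplace mechanism, the curves cross at $k=2$. They also observed that the effect fades from their plots as $k$ grows, and attributed this to the central limit theorem.

A central limit theorem does not determine whether the curves still cross. The curves always agree at $\varepsilon=0$, so an approximation with additive error cannot order them near that point, and it also says too little in the tails. We therefore ask: *for which $k$ does the composed mechanism have a worst-case pair of datasets?* We call these $k$ *good* and the others *bad*. Our contributions are as follows.

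- In Section 4, we characterize the mechanisms that have a good $k$, assuming that the two maximal privacy losses differ. For non-lattice losses, one good $k$ forces all large $k$ to be good. In particular, every subsampled Laplace mechanism has only finitely many bad $k$.
- In Section 5, we show that lattice losses behave differently. A rotation of the circle governs which large $k$ are bad, and we compute their density.
- In Section 6, we locate the last bad $k$ for the Laplace mechanism with large scale $s$. It is $(2+o(1))s\ln s$ under Poisson subsampling and half of that under sampling without replacement.
- In Section 7, we show that the assumption on the maximal losses is needed. We give a subsampled mechanism for which only $k=1$ is good.

## 2 Preliminaries

The hockey-stick divergence is $H_\alpha(P\|Q)=\int(dP-\alpha\,dQ)_+$. The privacy curve of a mechanism $\mathcal M$ is the supremum of $H_{e^\varepsilon}(\mathcal M(D)\|\mathcal M(D'))$ over ordered pairs of neighbours. As in [LRKS25], a *worst-case pair* attains this supremum for all $\varepsilon\ge0$. A *dominating pair of datasets* attains it for all real $\varepsilon$.

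We consider mechanisms with a dominating pair of datasets under the remove relation, and write $(P,Q)$ for its output distributions. The reversed pair then dominates under the add relation. Domination is preserved by adaptive composition [ZDW22, Theorem 10], so the remove and add curves of $k$ iterations are
$$\delta_k^R(\varepsilon)=H_{e^\varepsilon}(P^k\|Q^k),\qquad \delta_k^A(\varepsilon)=H_{e^\varepsilon}(Q^k\|P^k).$$

We assume throughout that $P\neq Q$ are mutually absolutely continuous. Let
$$\ell=\ln\frac{dP}{dQ},\qquad a=\operatorname{ess\,sup}\ell,\qquad b=-\operatorname{ess\,inf}\ell .$$
Except in Section 7, we assume $b<a\le\infty$. The case $a<b$ follows by exchanging add and remove. The loss $\ell$ is *lattice* if its values lie in a translate of $h\mathbb Z$ for some $h>0$. The largest such $h$ is its *span*.

**Definition 1 (Good and Bad Lengths).** An integer $k\ge1$ is good if $k$ iterations of $\mathcal M$ have a worst-case pair under add/remove. Otherwise it is bad.

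Since $\delta_k^A(kb)=0<\delta_k^R(kb)$, a worst-case pair must be a remove pair. Hence $k$ is good if and only if $\delta_k^R\ge\delta_k^A$ on $[0,\infty)$.

The assumption $b<a$ is automatic in the usual setting. The second claim below is known [ZDW22, Proposition 30].

**Lemma 2.** Let $P=(1-\gamma)Q+\gamma P_0$ with $0<\gamma<1$. Suppose that $(P_0,Q)$ is *symmetric*, meaning $H_\alpha(P_0\|Q)=H_\alpha(Q\|P_0)$ for all $\alpha$. Then $b<a$, and $k=1$ is good.

*Proof.* By symmetry, $dP_0/dQ$ has essential supremum $R\in(1,\infty]$ and essential infimum $1/R$. So $b<\infty$ and $e^{a-b}=1+\gamma(1-\gamma)(R+1/R-2)>1$.

For $\alpha\ge1$, put $c=1-\alpha(1-\gamma)\le\gamma$. If $c\le0$, then $H_\alpha(Q\|P)=0$. Otherwise
$$H_\alpha(Q\|P)=cH_{1+(\alpha-1)/c}(Q\|P_0)\le\gamma H_{1+(\alpha-1)/\gamma}(P_0\|Q)=H_\alpha(P\|Q).\qquad\square$$

Both curves can be read from one function. Define
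$$\nu(dy)=e^{y/2}\,Q(\ell\in dy),\qquad g_k(\varepsilon)=\int e^{-|y-\varepsilon|/2}\,\nu^{*k}(dy).$$
If $S_k$ is the total loss, then $1-\delta_k^R=\mathbb E_Q\min(e^{S_k},e^\varepsilon)$ and $1-\delta_k^A=\mathbb E_Q\min(1,e^{S_k+\varepsilon})$. Therefore
$$1-\delta_k^R(\varepsilon)=e^{\varepsilon/2}g_k(\varepsilon),\qquad 1-\delta_k^A(\varepsilon)=e^{\varepsilon/2}g_k(-\varepsilon).\tag{1}$$

Let $m(z)=\int e^{zy}\nu(dy)$ and $\Lambda=\ln m$. The function $\Lambda$ is finite and strictly convex on $(-\infty,\frac12]$, and $\Lambda(\pm\frac12)=0$. Let $\kappa\in(-\frac12,\frac12)$ be its minimizer. In terms of Rényi divergences, for $t>0$ with $t\ne\frac12$,
$$\Lambda(t)=(t-\tfrac12)D_{1/2+t}(P\|Q),\qquad\Lambda(-t)=(t-\tfrac12)D_{1/2+t}(Q\|P).$$
The KL divergences are $K_R=D_1(P\|Q)=\Lambda'(\frac12-)$, which may be infinite, and $K_A=D_1(Q\|P)=-\Lambda'(-\frac12)$.

Besides the Berry–Esseen theorem, we use three classical facts. Here $T_k$ is a sum of $k$ independent copies of a real random variable $Y$.

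- *Cramér's theorem* [CP11]. With no moment assumptions, $\frac1k\ln\Pr[T_k\ge kx]\to-\sup_{\lambda\ge0}(\lambda x-\ln\mathbb Ee^{\lambda Y})$ for every real $x$.
- *Local limit theorems* [Dur19, Section 3.5]. Let $Y$ have mean zero and variance $\sigma^2\in(0,\infty)$. If $Y$ is non-lattice, then $\sigma\sqrt{2\pi k}\Pr[T_k\in I]\to|I|$ for bounded intervals $I$. If $Y$ has span $h$, then $\sigma\sqrt{2\pi k}\Pr[T_k=y]\to h$, uniformly over bounded $y$ in the lattice of $T_k$.
- *Esseen's concentration inequality* [Pet75, Chapter III]. A finite measure $\omega$ satisfies $\omega([-x,x])\le Cx\int_{-1/x}^{1/x}|\hat\omega(u)|\,du$ for all $x>0$, where $C$ is absolute.

## 3 Related Work

The closest work is [LRKS25]. Their Proposition 11 can be read as asserting that some mechanism is bad at every $k>1$, and its proof treats $k=2$. Our results show that neither of their two examples has this stronger property. Section 7 supplies one that does. They also conjecture that every $k$ is good for the subsampled Gaussian mechanism. Our theorem covers that mechanism only for large $k$.

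[MTZ19, Theorem 5] orders the two Rényi divergences of a symmetric subsampled mechanism at orders at least one. Such an ordering survives composition, but it does not order the privacy curves at a given $k$. Approximations of the curves for large $k$ include central limit theorems [SMM19, DRS19] and the saddle-point accountant [AAC+22]. Recently, [Bok26] compared the worst-case distributions used by Rényi and hockey-stick accountants under substitution.

The nearest general theorem is due to [MPST21]. For a generic pair of bounded binary experiments, they show that strict ordering of all Rényi divergences is equivalent to Blackwell dominance for all large $k$. That theorem concerns all real $\varepsilon$, and it cannot compare $(P,Q)$ with $(Q,P)$. Indeed, (1) shows that $\delta_k^R-\delta_k^A$ has opposite signs at $\varepsilon$ and $-\varepsilon$. We borrow their idea of comparing large-deviation exponents when $\varepsilon$ is proportional to $k$. The forced tie at $\varepsilon=0$ needs a finer argument, and it produces a lattice obstruction that is absent from their theorem. Combining exponential tilting with local estimates, including lattice corrections, goes back at least to [BR60].

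## 4 Return of the Worst-case Pair for Non-lattice Losses

In this section we show that the following condition decides whether good lengths exist:
$$\kappa>0\quad\text{and}\quad D_\lambda(P\|Q)>D_\lambda(Q\|P)\ \text{ for all }\lambda>\tfrac12.\tag{R}$$
The two divergences always agree at $\lambda=\frac12$. The requirement $\kappa>0$ says that their difference has positive slope there.

**Theorem 3.** Suppose $b<a$. If (R) fails, then every $k$ is bad. If (R) holds and $\ell$ is non-lattice, then only finitely many $k$ are bad.

Together with Lemma 2, this gives the following.

**Corollary 4.** A subsampled symmetric pair satisfies (R). If its privacy loss is non-lattice, then every sufficiently long composition has a worst-case pair.

The corollary applies to Laplace and Gaussian noise, at every scale and every sampling rate in $(0,1)$. The required dominating datasets, for Poisson subsampling and for sampling without replacement, are given by [LRKS25, Proposition 9].

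The proof uses two lemmas. Both also hold for lattice losses.

**Lemma 5.** If some $k$ is good, then (R) holds.

*Proof.* For a smooth convex $f$ with $f(1)=0$, Taylor's formula gives the standard representation (see [SV16])
$$\mathbb E_Qf\Big(\frac{dP}{dQ}\Big)=\int_1^\infty\Big(f''(\alpha)H_\alpha(P\|Q)+\alpha^{-3}f''(1/\alpha)H_\alpha(Q\|P)\Big)d\alpha .$$
Take $f''(u)=u^{t-3/2}$ with $t>0$. Apply the formula to $(P^k,Q^k)$ and subtract its value for $(Q^k,P^k)$, which is finite because $b<\infty$. We obtain
$$\frac{m(t)^k-m(-t)^k}{t^2-1/4}=2\int_0^\infty\sinh(t\varepsilon)\,e^{-\varepsilon/2}\big(\delta_k^R(\varepsilon)-\delta_k^A(\varepsilon)\big)\,d\varepsilon,$$
where the left side means $k(K_R-K_A)$ at $t=\frac12$.

The difference of the curves is continuous, nonnegative and not identically zero. So the right side is at least $ct$ for some $c>0$. This gives the strict Rényi inequalities. Dividing by $t$ and letting $t\to0$ gives $m'(0)<0$, and hence $\kappa>0$. $\square$

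**Lemma 6.** Under (R), there are $\varepsilon_0$ and $k_0$ such that $\delta_k^R(\varepsilon)\ge\delta_k^A(\varepsilon)$ for all $\varepsilon\ge\varepsilon_0$ and $k\ge k_0$.

*Proof.* Let $\nu_t(dy)=e^{ty}\nu(dy)/m(t)$, a probability measure with mean $\Lambda'(t)$. Then
$$g_k(\varepsilon)=e^{k\Lambda(t)-t\varepsilon}\int e^{-|y-\varepsilon|/2-t(y-\varepsilon)}\,\nu_t^{*k}(dy).\tag{2}$$
For $t\in[-\frac12,\kappa]$, these measures have bounded third absolute moments and variances bounded away from zero. By Berry–Esseen, $\nu_t^{*k}$ gives mass at most $Ck^{-1/2}$ to each unit interval. For large $k$, it also gives mass at least $ck^{-1/2}$ to an interval of sufficiently large constant length around its mean. Thus (2) yields
$$g_k(\varepsilon)\le Ck^{-1/2}e^{k\Lambda(\kappa)-\kappa\varepsilon},\tag{3}$$
$$g_k(-\varepsilon)\ge ck^{-1/2}e^{k\Lambda(t)+t\varepsilon}\quad\text{if }\varepsilon=-k\Lambda'(t),\ t\in[-\tfrac12,\kappa].\tag{4}$$
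Write $x=\varepsilon/k$ and fix $x_1\in(K_A,K_R)$. We consider four ranges.

*Range $0\le x\le-\Lambda'(0)$.* Here $t\ge0$ in (4), so $g_k(-\varepsilon)\ge ck^{-1/2}e^{k\Lambda(\kappa)}$. By (3), this is at least $g_k(\varepsilon)$ once $\varepsilon$ exceeds a constant $\varepsilon_0$.

*Range $-\Lambda'(0)\le x\le K_A$.* Here $t\in[-\frac12,0]$ in (4). We claim that
$$\min_{|t'|\le1/2}\big(\Lambda(t')-t'x\big)<\Lambda(t)+tx .$$
For $t=0$, take $t'=\kappa$. For $-\frac12<t<0$, take $t'=-t$ and use (R). For $t=-\frac12$, the choice $t'=\frac12$ gives equality and the left derivative there is $K_R-K_A>0$, so a slightly smaller $t'$ works.

Both sides are continuous in $t$, so the gap is uniform. The integral in (2) is at most one for tilts in $[-\frac12,\frac12]$. Hence $g_k(\varepsilon)\le C\sqrt k\,e^{-ck}g_k(-\varepsilon)$.

*Range $K_A\le x\le x_1$.* The law of large numbers gives $\delta_k^R(\varepsilon)\ge\delta_k^R(kx_1)\to1$. The central limit theorem gives $\delta_k^A(\varepsilon)\le Q^k(-S_k>kK_A)\to\frac12$.

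*Range $x\ge x_1$.* The add curve vanishes for $x\ge b$, so fix $x\in[x_1,b]$. Let
$$I(x)=\sup_{\lambda\ge0}\big(\lambda x-\Lambda(\tfrac12+\lambda)\big).$$
For $x<a$, the expression is upper semicontinuous in $\lambda$ and tends to $-\infty$. So the supremum is attained, and $I$ is finite, convex and continuous on $(-\infty,a)$.

There is a $\lambda>0$ with $\lambda x-\Lambda(-\frac12-\lambda)>I(x)$. If a maximizer for $I(x)$ is positive, it has this property by (R). Otherwise $I(x)=0$, and any small $\lambda$ works because $x>K_A$.

Choose $x^-<x<x^+<a$ with $\lambda x^--\Lambda(-\frac12-\lambda)>I(x^+)$. For $kx^-\le\varepsilon\le kx^+-1$, Markov's inequality and Cramér's theorem give
$$\delta_k^A(\varepsilon)\le e^{-k(\lambda x^--\Lambda(-1/2-\lambda))},\qquad\delta_k^R(\varepsilon)\ge(1-e^{-1})P^k(S_k\ge kx^+)=e^{-kI(x^+)+o(k)}.$$
This proves the inequality on a neighbourhood of $x$ for large $k$. Finitely many such neighbourhoods cover $[x_1,b]$. $\square$

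*Proof of Theorem 3.* The first claim is Lemma 5. For the second, by Lemma 6 and (1), it suffices to show that $g_k$ decreases on $[-\varepsilon_0,\varepsilon_0]$ for large $k$.

Let $\omega_k=\sqrt{2\pi k\Lambda''(\kappa)}\,\nu_\kappa^{*k}$. Up to a positive factor independent of $\varepsilon$, the function $g_k$ equals
$$\tilde g_k(\varepsilon)=\int e^{-|y-\varepsilon|/2-\kappa y}\,\omega_k(dy).\tag{5}$$
This function is locally Lipschitz, and almost everywhere
$$2\tilde g_k'(\varepsilon)=e^{\varepsilon/2}\int_{y>\varepsilon}e^{-(1/2+\kappa)y}\omega_k(dy)-e^{-\varepsilon/2}\int_{y<\varepsilon}e^{(1/2-\kappa)y}\omega_k(dy).$$
The measures $\omega_k$ are uniformly bounded on unit intervals, and they converge locally to Lebesgue measure by the local limit theorem. So both integrals converge to the corresponding Lebesgue integrals. They are monotone in $\varepsilon$ with continuous limits, so the convergence is locally uniform. The limit of $\tilde g_k'$ is $-\kappa e^{-\kappa\varepsilon}/(\frac14-\kappa^2)$, which is negative. $\square$

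## 5 Recurring Failure for Lattice Losses

Now let $\ell$ have span $h$. Then $S_k\in-kb+h\mathbb Z$. Write the smallest positive point of this lattice as $\theta_kh$, with $\theta_k\in(0,1]$. Define a continuous function $\psi$ on $\mathbb R$ by
$$\psi(y)=\frac{\sinh((h-y)/2)+e^{\kappa h}\sinh(y/2)}{\sinh(h/2)}\quad(0\le y\le h),\qquad\psi(y+h)=e^{\kappa h}\psi(y).$$

**Theorem 7.** Suppose that $b<a$, that (R) holds, and that $\ell$ has span $h$.

1. For each $\zeta>0$, every sufficiently large $k$ is good if $\psi(2\theta_kh)\ge1+\zeta$ and bad if $\psi(2\theta_kh)\le1-\zeta$.
2. The good $k$ have positive lower density.
3. If $b/h$ is irrational, the bad $k$ have density equal to the Lebesgue measure of $\{\theta\in(0,1]:\psi(2\theta h)<1\}$. This is positive if and only if $e^{\kappa h}<\cosh(h/2)$.

*Proof.* As a function of $e^\varepsilon$, the remove curve is affine between consecutive points of the lattice of $S_k$, and the add curve is convex. The curves agree at zero. So $k$ is good if and only if $g_k(-\varepsilon)\ge g_k(\varepsilon)$ at every $\varepsilon=(\theta_k+j)h$ with integer $j\ge0$. By Lemma 6, only boundedly many $j$ matter.

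The function $y\mapsto\sum_{i\in\mathbb Z}e^{-|y-ih|/2+\kappa ih}$ is a constant multiple of $\psi$. Indeed, it satisfies the same shift rule and solves $f''=f/4$ on $(0,h)$. The lattice local limit theorem, applied to (5), therefore gives
$$\tilde g_k(\varepsilon)=Ce^{-\kappa\theta_kh}\psi(\theta_kh-\varepsilon)+o(1)$$
uniformly for bounded $\varepsilon$, with a constant $C>0$. At $\varepsilon=(\theta_k+j)h$ we get
$$\tilde g_k(-\varepsilon)-\tilde g_k(\varepsilon)=Ce^{-\kappa\theta_kh}\big(e^{\kappa jh}\psi(2\theta_kh)-e^{-\kappa jh}\big)+o(1).$$
The bracket is smallest at $j=0$. This proves part 1.

Since $\psi(2h)>1$, large $k$ with $\theta_k$ near $1$ are good. If $b/h$ is rational, then $\theta_k=1$ periodically. Otherwise $\theta_k$ is equidistributed. This proves part 2. It also proves the density formula, because $\psi=1$ at only finitely many points of $[0,2h]$.

Finally, $\psi$ is convex on $[0,h]$, with $\psi(0)=1$ and $\psi(y+h)>\psi(y)$. So it falls below one somewhere on $[0,2h]$ exactly when $\psi'(0+)<0$. This is the condition $e^{\kappa h}<\cosh(h/2)$. $\square$

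**Two-valued losses.** If $\ell\in\{a,-b\}$, then $h=a+b$. The identity $\mathbb E_Qe^\ell=1$ gives $\nu(\{a\})/\nu(\{-b\})=\sinh(b/2)/\sinh(a/2)$. Solving $\Lambda'(\kappa)=0$, we find
$$e^{\kappa h}=\frac{b\sinh(a/2)}{a\sinh(b/2)}<\frac{\sinh(a/2)}{a/2}<\cosh(h/2).$$
So for subsampled randomized response with $a/b$ irrational, good and bad lengths both have positive density. The same holds for a subsampled count with discrete Laplace noise, whose loss is also two-valued. Discrete and continuous Laplace noise thus fall on opposite sides of our results.

**The original counterexample.** The example of [LRKS25] has $P=(\frac12,\frac12)$ and $Q=(\frac34,\frac14)$. Here $a=\ln2$, $b=\ln\frac32$ and $h=\ln3$, so $b/h$ is irrational and $e^{\kappa h}=\sqrt3\,b/a$. On $[0,h]$,
$$\psi(y)=pe^{y/2}+(1-p)e^{-y/2},\qquad p=\tfrac12(3b/a-1)\approx0.37744 .$$
Solving two quadratic equations shows that $\psi(2\theta h)<1$ on two intervals, approximately $(0,0.4555)$ and $(0.5551,0.9004)$. The bad lengths have density approximately $0.801$.

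The worst-case pair is already back at $k=4$. The likelihood ratios above one are $\frac{16}9$, $\frac{16}3$ and $16$. At the first, the remove and add curves equal $\frac{512}{2304}$ and $\frac{473}{2304}$. At the other two, the add curve is zero.

## 6 A Sharp Cutoff for the Laplace Mechanism

Theorem 3 does not say when the pair returns. In this section we answer that question for sums of values in $[-1,1]$ with Laplace noise of large scale $s$. By [LRKS25, Proposition 9], after rescaling,
$$Q=\mathrm{Lap}(0,1),\qquad P=(1-\gamma)\mathrm{Lap}(0,1)+\gamma\,\mathrm{Lap}(\eta,1).$$
Here $\eta=1/s$ for Poisson subsampling. For sampling without replacement, with the dataset size treated as public, $\eta=2/s$.

**Theorem 8.** As $\eta\to0$, the largest bad $k$ and the number of bad $k$ are both
$$(2+o(1))\,\frac{\ln(1/\eta)}{\eta},$$
uniformly over $\gamma\in(0,\frac12]$.

The reason is that the loss is two-valued except with probability about $\eta/2$. The lattice effect of Section 5 therefore persists with weight about $e^{-k\eta/2}$. It competes with an advantage of order $\eta$ for the remove direction, and the cutoff is where these balance. At that point the total privacy loss has variance only $O(\gamma^2\eta\ln(1/\eta))$, so the pair returns before a constant privacy budget has been spent.

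Below, $\eta$ is sufficiently small and $k\ge1/\eta$. We use an absolute constant $T$, fixed in Step 1 of the proof. All other constants may depend on $T$, but not on $\eta$, $\gamma$ or $k$.

**Rescaling.** We have $\ell=\ln(1-\gamma+\gamma e^Y)$. Under $Q$, the variable $Y$ has mass $\frac12$ at $-\eta$, mass $\frac12e^{-\eta}$ at $\eta$, and density $\frac14e^{-(y+\eta)/2}$ in between. Put
$$w=\frac{a+b}2,\qquad\rho=\frac w2,\qquad\beta=\frac{a-b}{a+b}.$$
Taylor expansion gives $w=\gamma\eta(1+O(\eta^2))$ and $\beta=\frac12(1-\gamma)\eta+O(\eta^2)$. In particular, $\eta/5\le\beta\le\eta$ and $\rho\le\eta$.

Let $X=\ell/w$, and let $\bar\nu$ be the correspondingly rescaled $\nu$. Under each of $P$, $Q$ and $\bar\nu$, there are atoms of mass $\frac12+O(\eta)$ at $\beta\pm1$, and a density $\frac\eta4(1+O(\eta))$ between them. For $\bar\nu$ the atoms have masses $p_+=\frac12e^{-\eta+a/2}$ and $p_-=\frac12e^{-b/2}$, so
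$$p_++p_-=1-\tfrac\eta2+O(\eta^2),\qquad p_+-p_-=-\beta+O(\eta^2).$$
The transform $\phi(z)=m(z/w)$ satisfies $\phi(\pm\rho)=1$. Uniformly on the strip $|\Re z|\le T+2$,
$$\phi(z)=e^{\beta z}\Big(p_+e^z+p_-e^{-z}+\frac\eta2\,\frac{\sinh z}z+O(\eta^2)\Big).\tag{6}$$

Let $F(x)=(g_k(-wx)-g_k(wx))/w$, so that $k$ is good exactly when $F\ge0$ on $[0,\infty)$. The function $e^{-\rho|x|}$ has two-sided Laplace transform $w/(\rho^2-z^2)$. Fourier inversion gives
$$F(x)=\frac1{2\pi i}\int_{\Re z=t}\frac{\phi(z)^k-\phi(-z)^k}{z^2-\rho^2}\,e^{-zx}\,dz\tag{7}$$
for $t=0$. The integrand is entire and decays quadratically in vertical strips, so (7) holds for every real $t$. Given $t$, we write $F=F_{\rm in}+F_{\rm out}$ for the contributions of $|\Im z|\le1$ and $|\Im z|>1$.

**The outer integral.** This part carries the lattice effect.

**Lemma 9.** Let $|t|\le T+1$, $|u|\ge1$ and $d=\operatorname{dist}(u,\pi\mathbb Z)$. Then
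$$|\phi(t+iu)|\le\phi(t)\,e^{-\eta r(t)-cd^2+C\eta^2},\qquad r(t)=\frac{\tanh t}{2t}\Big(1-\frac{|t|}{\sqrt{t^2+\pi^2}}\Big),$$
where $r(0)=\frac12$.

*Proof.* The squared modulus of $p_+e^{t+iu}+p_-e^{-t-iu}$ is its value at $u=0$ minus $4p_+p_-\sin^2u$. So its modulus is smaller than at $u=0$ by at least $cd^2$.

The function $\sinh z/z$ is bounded and Lipschitz on the strip. Comparing with the nearest multiple of $\pi$ gives
$$\Big|\frac{\sinh(t+iu)}{t+iu}\Big|\le\frac{|\sinh t|}{\sqrt{t^2+\pi^2}}+Cd.$$
If that multiple is zero, then $d\ge1$ and the bound is trivial. Insert both estimates into (6), use $C\eta d\le\frac c2d^2+C'\eta^2$, and divide by $e^{-\beta t}\phi(t)=\cosh t+O(\eta)$. $\square$

Since $|z^2-\rho^2|\ge u^2$ for $z=t+iu$, integrating period by period gives
$$|F_{\rm out}(x)|\le Ck^{-1/2}\max\{\phi(t),\phi(-t)\}^k\,e^{-tx}\,e^{-k\eta r(t)+Ck\eta^2}.\tag{8}$$
For $t=0$ the fraction in (7) is odd, so we may replace $e^{-iux}$ by $-i\sin(ux)$. Using $\sum_{j\ge1}\min(1,jx)/j^2\le Cx\ln(2+1/x)$, we then get
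$$|F_{\rm out}(x)|\le Cx\ln(2+1/x)\,k^{-1/2}\phi(0)^k\,e^{-k\eta/2+Ck\eta^2}.\tag{9}$$

**The inner integral.** On the rectangle $|\Re z|\le T+2$, $|\Im z|\le\frac32$, the function $\cosh z$ has no zeros. By (6), $\ln\phi$ is analytic there, and its even and odd parts are
$$U(z)=\ln\cosh z+O(\eta),\qquad V(z)=\beta(z-\tanh z)+O(\eta^2).$$
The odd part vanishes at $0$ and at $\pm\rho$. So $V(z)=z(z^2-\rho^2)q(z)$ with $q$ analytic. We have
$$q(z)=\beta\,\frac{z-\tanh z}{z^3}+O(\eta^2)$$
on the boundary of the rectangle, and hence inside by the maximum principle.

Put $\Psi_v=U+vV$ for $v\in[-1,1]$. Cauchy's estimates give the following for $z=t+iu$ with $|t|\le T+1$ and $|u|\le1$:
$$|q|,|q'|,|q''|\le C\eta,\qquad q(t)\ge c\eta,\qquad c\le\Psi_v''(t)\le C,\qquad\Re\Psi_v(t+iu)\le\Psi_v(t)-cu^2.\tag{10}$$
For the last bound, note that $|\cosh(t+iu)|^2=\cosh^2t-\sin^2u$. The difference $\Psi_v-\ln\cosh$ is real on the real axis and has second derivative $O(\eta)$, so it contributes only $O(\eta u^2)$.

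Define
$$J_v[f](y)=\frac1{2\pi i}\int_{t-i}^{t+i}f(z)\,e^{k\Psi_v(z)-zy}\,dz .$$
All such integrals below are real by conjugate symmetry. Since $\phi(z)^k-\phi(-z)^k=kV\int_{-1}^1e^{k\Psi_v}dv$, we have
$$F_{\rm in}(x)=k\int_{-1}^1J_v[zq](x)\,dv.\tag{11}$$
This identity isolates the small difference between the two directions before we approximate anything.

For $|y|\le k\tanh T$, let $\tau=\tau_v(y)$ solve $k\Psi_v'(\tau)=y$. Then $|\tau|\le T+O(\eta)$ and $|\tau_v(y)-\tau_0(y)|\le C\eta$.

**Lemma 10.** Suppose $|t-\tau|\le C\eta$, and let $f$ be analytic on the closed rectangle with corners $t\pm i$ and $\tau\pm i$. Let $\|f\|$ be its maximum modulus on the horizontal sides. Then
$$J_v[f](y)=N\Big(\int_{-1}^1f(\tau+iu)K(u)\,du+O(e^{-ck}\|f\|)\Big),$$
where $N$ and $K$ do not depend on $f$, and $N\ge ck^{-1/2}e^{k\Psi_v(t)-ty-Ck\eta^2}$. Moreover, for $0\le j\le3$,
$$\int K=1+O(k^{-1/2}),\quad\int uK=O(k^{-1}),\quad\int u^2K=\frac{1+O(k^{-1/2})}{k\Psi_v''(\tau)},\quad\int|u|^j|K|=O(k^{-j/2}).$$

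*Proof.* Let $\sigma^2=k\Psi_v''(\tau)$ and $N=e^{k\Psi_v(\tau)-\tau y}/(\sigma\sqrt{2\pi})$. On the real segment between $t$ and $\tau$, the exponent $k\Psi_v(z)-zy$ varies by at most $Ck\eta^2$. This gives the bound on $N$.

Move the contour to $\Re z=\tau$. By (10), the horizontal sides contribute $O(Ne^{-ck}\|f\|)$. On the new segment, Taylor's formula and (10) give
$$K(u):=\frac{\sigma}{\sqrt{2\pi}}e^{k(\Psi_v(\tau+iu)-\Psi_v(\tau))-iuy}=\frac\sigma{\sqrt{2\pi}}e^{-\sigma^2u^2/2}+O\big(k^{3/2}|u|^3e^{-cku^2}\big).$$
The moment estimates follow by integration. $\square$

*Proof of Theorem 8.* Fix $\zeta\in(0,\frac12)$. In Steps 1–4 we assume $k\eta\ge(2+\zeta)\ln(1/\eta)$ and show that $F(x)\ge0$ for all $x>0$. For every fixed $C$, uniformly over these $k$,
$$k\eta\,e^{-k\eta/2+Ck\eta^2}=o(\eta).\tag{12}$$
Write $\mu=k\eta\rho^2$, so that $k|\Psi_v'(0)|\le C\mu$.

**Step 1: $x\ge k\tanh T$.** Let $S$ be a sum of $k$ independent copies of $-X$ under $Q$. Put $\chi(y)=(1-e^{-wy})_+$ and
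$$A(x)=\delta_k^A(wx)=\mathbb E\chi(S-x).$$
We may assume $x\le k$, since otherwise $A(x)=0$.

Comparing atoms and densities, the law of $X$ under $P$ is at least $e^{-C_0\eta}$ times the law of $2\beta-X$ under $Q$. Here $C_0>0$ is absolute and does not depend on $T$. Hence
$$\delta_k^R(wx)\ge e^{-C_0k\eta}A(x-2k\beta).\tag{13}$$

Each summand of $S$ lies in $[-1-\beta,1-\beta]$, and equals the left endpoint with probability at least $\frac13$. Let $Z$ count the summands at that endpoint. By exchangeability and monotonicity of $\chi$,
$$\mathbb E[Z\chi(S-y+2)]\ge\tfrac k3A(y).$$
Also $S\le k-2Z$, so $Z\le(k-y+2)/2$ whenever $\chi(S-y+2)>0$. For $y\le k$, this gives
$$A(y-2)\ge\frac{2k}{3(k-y+2)}A(y).$$
Apply this inequality $\lfloor k\beta\rfloor\ge k\eta/6$ times, starting from $y=x$. For small $\eta$, each factor is at least $1/(3(1-\tanh T))$. Fix $T$ so that this is at least $e^{6C_0}$. Then $A(x-2k\beta)\ge e^{C_0k\eta}A(x)$, and (13) gives $F(x)\ge0$.

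**Step 2: $C_1(1+\mu)\le x\le k\tanh T$.** Here $C_1$ is a sufficiently large constant. Use the contour $t=\tau_0(x)$. By (10), every $\tau_v(x)$, including $t$, lies between $cx/k$ and $Cx/k$. In particular $kt\ge1$.

For $f=zq$, we have $f(\tau+iu)=\tau q(\tau)+iuf'(\tau)+O(\eta u^2)$. So Lemma 10 gives
$$J_v[zq](x)=N\big(\tau q(\tau)(1+O(k^{-1/2}))+O(\eta/k)\big)\ge cN\eta t$$
when $C_1$ is large enough. Let
$$W=k^{-1/2}e^{kU(t)+k|V(t)|-tx}=k^{-1/2}\max\{\phi(t),\phi(-t)\}^ke^{-tx}.$$
We have $|V(t)|\le C\eta t$, and $\int_{-1}^1e^{vy}dv\ge ce^{|y|}/(1+|y|)$ for all real $y$. Thus (11) and (8) give
$$F_{\rm in}(x)\ge cWe^{-Ck\eta^2}\min(k\eta t,1),\qquad|F_{\rm out}(x)|\le CWe^{-k\eta r(t)+Ck\eta^2}.$$
If $k\eta t\ge1$, the inner part is larger because $r(t)\ge c$ and $k\eta\to\infty$. If $k\eta t<1$, then $k\eta r(t)\ge k\eta/2-C$ and $k\eta t\ge\eta$, so the inner part is larger by (12).

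**Step 3: $e^{-k\eta}\le x\le C_1(1+\mu)$.** Use the contour $t=0$. For $|y|\le x$ we have $|\tau_v(y)|\le C(1+\mu)/k=o(\eta)$, so Lemma 10 applies. We claim that
$$F_{\rm in}(x)\ge c\,\eta x\,k^{-1/2}\phi(0)^ke^{-Ck\eta^2}.\tag{14}$$
Given the claim, (9) and (12) show that $F$ satisfies the same bound with a smaller $c$.

First suppose $\mu\le k^{1/4}$. Then $\tau=O(k^{-3/4})$. At $z=\tau+iu$,
$$-z^2q(z)=q(\tau)u^2+O\big(\eta(\tau^2+|\tau u|+|u|^3)\big).$$
Hence
$$J_v[-z^2q](y)=N\Big(\frac{q(\tau)}{k\Psi_v''(\tau)}+O(\eta k^{-5/4})\Big)\ge\frac{cN\eta}k.$$
By (11), $F_{\rm in}'=k\int_{-1}^1J_v[-z^2q]\,dv$. Integrating from $F_{\rm in}(0)=0$ gives (14).

Now suppose $\mu>k^{1/4}$. Put $f(z)=1/(\rho^2-z^2)$ and $G=J_1[f]$, so that $F_{\rm in}(x)=G(-x)-G(x)$. Here $|\tau|\le C\eta\rho^2\le\rho/2$, so moving the contour crosses no pole. Moreover, $|\rho^2-(\tau+iu)^2|\ge\rho^2/2$, which gives
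$$f(\tau+iu)=f(\tau)\big(1+O(|u|+u^2/\rho^2)\big).$$
Note that $k\rho^2=\mu/\eta\to\infty$. Lemma 10, applied to $f$ and to $(z-\tau)f$, yields
$$G(y)=Nf(\tau)(1+o(1)),\qquad-\frac{G'(y)}{G(y)}=\tau_1(y)+O\big(k^{-1}+k^{-3/2}\rho^{-2}\big).$$
The error is $o(\eta\rho^2)$. Indeed, its two terms divided by $\eta\rho^2$ are $1/\mu$ and $\eta\sqrt k/\mu^2\le\eta$.

At these saddle points,
$$V'(\tau)=-\rho^2q(\tau)+O(\eta\tau^2+\eta|\tau|\rho^2)\le-c\eta\rho^2.$$
Adding the saddle-point equations for $y$ and $-y$ gives $U'(\tau_1(y))+U'(\tau_1(-y))\ge c\eta\rho^2$. Since $U'$ is odd, increasing and Lipschitz, it follows that $\tau_1(y)+\tau_1(-y)\ge c\eta\rho^2$. Integrating over $y\in[0,x]$, we obtain
$$\ln G(-x)-\ln G(x)\ge c\eta\rho^2x .$$
Thus $F_{\rm in}(x)\ge c\eta\rho^2x\,G(x)$. This gives (14), because $f(\tau)\ge\rho^{-2}$.

**Step 4: $0<x<x_0:=e^{-k\eta}$.** From the definition of $F$,
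$$\frac{\rho F(x)}{\sinh(\rho x)}=\int\frac{e^{-\rho|x+y|}-e^{-\rho|x-y|}}{2\sinh(\rho x)}\,\bar\nu^{*k}(dy).$$
The integrand has modulus at most one. For $|y|\ge x$ it equals $-\operatorname{sgn}(y)e^{-\rho|y|}$, which does not depend on $x$. So the left side differs from its value at $x_0$ by at most $2\bar\nu^{*k}([-x_0,x_0])$. By Esseen's inequality, (10) and Lemma 9, this is at most
$$Ck^{-1/2}\phi(0)^k\big(x_0+e^{-k\eta/2+Ck\eta^2}\big).$$
By Step 3, the value at $x_0$ is at least $c\eta k^{-1/2}\phi(0)^ke^{-Ck\eta^2}$. Now (12) shows that $F(x)>0$. We conclude that every $k\ge(2+\zeta)\eta^{-1}\ln(1/\eta)$ is good.

**Step 5: bad lengths below the cutoff.** Let $1\le k\eta\le(2-\zeta)\ln(1/\eta)$, and suppose that the fractional part $\vartheta$ of $k\beta$ lies in $[\zeta,1-\zeta]$. Choose $x\in[0,2)$ with $x\equiv k(1+\beta)\pmod2$, and use the contour $t=0$.

By (10), (11) and $\phi(0)\le1$, we have $|F_{\rm in}'|\le Ck\eta\int u^2e^{-cku^2}du$. So $|F_{\rm in}(x)|\le C\eta k^{-1/2}$. The outer part is
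$$F_{\rm out}(x)=\frac1{2\pi}\int_{|u|>1}\phi(iu)^k\,\frac{e^{iux}-e^{-iux}}{u^2+\rho^2}\,du .$$
Write $u=\pi j+d$ with $|d|\le\pi/2$. By Lemma 9, the points with $|d|>k^{-2/5}$ contribute $o(k^{-1/2}e^{-k\eta/2})$. At the remaining points $j\ne0$, and (6) gives
$$\phi(iu)=e^{i\pi j(1+\beta)}\big((1-\tfrac\eta2)\cos d+O(\eta|d|+\eta^2)\big).$$
The quantities $k\eta|d|$, $k\eta^2$ and $kd^4$ all tend to zero. Therefore, uniformly in $j$,
$$\phi(iu)^k=e^{i\pi jx}e^{-k\eta/2-kd^2/2}(1+o(1)).$$
Integrating over $d$ and summing over $j$ gives
$$F_{\rm out}(x)=\frac{e^{-k\eta/2}}{\sqrt{2\pi k}}\Big(\sum_{j\ne0}\frac{e^{2\pi ij\vartheta}-1}{\pi^2j^2}+o(1)\Big)=\frac{e^{-k\eta/2}}{\sqrt{2\pi k}}\big(-2\vartheta(1-\vartheta)+o(1)\big).$$
Since $e^{-k\eta/2}\ge\eta^{1-\zeta/2}$, the outer part dominates. Hence $F(x)<0$ and $k$ is bad.

Over this range of $k$, the quantity $k\beta$ moves in steps of size $\beta\to0$ through an interval whose length tends to infinity. So a fraction $1-2\zeta-o(1)$ of these $k$ satisfy the condition on $\vartheta$. Letting $\zeta\to0$ completes the proof. $\square$

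## 7 No Return When the Maximal Losses Are Equal

By Theorems 3 and 7, a mechanism with $a\ne b$ and one good length has infinitely many. This fails when $a=b$. The construction is in the spirit of the non-generic counterexample of [MPST21], where the maximal losses also coincide.

**Proposition 11.** There is a Poisson subsampled mechanism for which $k=1$ is good and every $k\ge2$ is bad.

*Proof.* Let
$$P=\big(\tfrac14,\tfrac14,\tfrac9{20},\tfrac1{20}\big),\qquad Q=\big(\tfrac38,\tfrac18,\tfrac1{20},\tfrac9{20}\big).$$
Since $P\ge Q/9$, we can write $P=\frac1{10}Q+\frac9{10}P_0$ for a distribution $P_0$. Consider the mechanism that samples from $Q$ if all records are zero and from $P_0$ otherwise. After subsampling at rate $\frac9{10}$, the pair $(P,Q)$ dominates under removal [ZDW22, Theorem 11]. It is realized by removing the only nonzero record.

Let $\Delta(\alpha)=H_\alpha(P\|Q)-H_\alpha(Q\|P)$. The last two outputs cancel in this difference. The first two form the randomized response example of Section 5 with weight $\frac12$. So $\Delta\ge0$ on $[1,\infty)$, and $k=1$ is good. Direct calculation gives $\Delta(\frac32)=\frac1{16}$ and $\Delta(\frac23)=-\frac1{24}$.

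Now let $k\ge2$ and $e^\varepsilon=9^{k-1}\alpha$ with $\alpha\in\{\frac23,\frac32\}$, so that $\varepsilon>0$. In either direction, one output has likelihood ratio $9$ and probability $\frac9{20}$, and all others have ratio at most $2$. A sequence with at least two of the other outputs has ratio at most $4\cdot9^{k-2}<e^\varepsilon$, and contributes nothing. The sequence with none of them contributes equally in both directions. Therefore
$$\delta_k^R(\varepsilon)-\delta_k^A(\varepsilon)=k\big(\tfrac9{20}\big)^{k-1}\Delta(\alpha).$$
This takes both signs, so neither an add pair nor a remove pair is a worst-case pair. $\square$

## 8 Discussion

The two counterexamples of [LRKS25] look alike at $k=2$ but differ under long composition. For continuous Laplace noise the loss of the worst-case pair is temporary, and at large scale it ends after about $2s\ln s$ Poisson subsampled steps. For their randomized response example it recurs forever. Both privacy losses satisfy a central limit theorem, so Gaussian convergence alone does not separate the two cases.

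Our results have several limits. Theorem 3 gives no explicit threshold, and Theorem 8 is asymptotic in the noise scale. We assumed mutually absolutely continuous outputs and identical privacy parameters at every step. We did not study the substitution relation.

An accountant for a fixed, finite $k$ should therefore still evaluate both directions unless dominance has been proved for its parameters. This matters especially for discrete noise. For a subsampled count with discrete Laplace noise and irrational $a/b$, no number of compositions is large enough for the remove curve alone to be a valid bound from then on.

## References

[AAC+22] W. Alghamdi, S. Asoodeh, F. P. Calmon, J. F. Gomez, O. Kosut, L. Sankar, and F. Wei. The saddle-point accountant for differential privacy. arXiv:2208.09595, 2022.

[Bok26] J. Bok. Can Rényi accountants beat lossless accountants for DP-SGD? arXiv:2610.17120, 2026.

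[BR60] R. R. Bahadur and R. Ranga Rao. On deviations of the sample mean. *Annals of Mathematical Statistics*, 31, 1960.

[CP11] R. Cerf and P. Petit. A short proof of Cramér's theorem in $\mathbb R$. *American Mathematical Monthly*, 118, 2011.

[DRS19] J. Dong, A. Roth, and W. J. Su. Gaussian differential privacy. arXiv:1905.02383, 2019.

[Dur19] R. Durrett. *Probability: Theory and Examples*. Cambridge University Press, fifth edition, 2019.

[LRKS25] C. J. Lebeda, M. Regehr, G. Kamath, and T. Steinke. Avoiding pitfalls for privacy accounting of subsampled mechanisms under composition. In *SaTML*, 2025. arXiv:2405.20769.

[MPST21] X. Mu, L. Pomatto, P. Strack, and O. Tamuz. From Blackwell dominance in large samples to Rényi divergences and back again. *Econometrica*, 89, 2021.

[MTZ19] I. Mironov, K. Talwar, and L. Zhang. Rényi differential privacy of the sampled Gaussian mechanism. arXiv:1908.10530, 2019.

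[Pet75] V. V. Petrov. *Sums of Independent Random Variables*. Springer, 1975.

[SMM19] D. M. Sommer, S. Meiser, and E. Mohammadi. Privacy loss classes: The central limit theorem in differential privacy. *Proceedings on Privacy Enhancing Technologies*, 2019(2).

[SV16] I. Sason and S. Verdú. $f$-divergence inequalities. *IEEE Transactions on Information Theory*, 62, 2016.

[ZDW22] Y. Zhu, J. Dong, and Y.-X. Wang. Optimal accounting of differential privacy via characteristic function. In *AISTATS*, 2022.
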